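# The Stalest Sets of Nodes in Gossip on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a source that sends updates to $n$ gossiping nodes on a wrap-around square grid, and ask which set of $k$ nodes is the stalest, i.e., has the largest average version age. Existing bounds treat every set as if it had the fewest possible incoming edges, which is the case for a square spiral when $k<n/4$. We determine the stalest sets and their age asymptotically whenever $k$ and $n-k$ both tend to infinity. For $k=o(n)$, these sets approach the limit shape of Richardson's growth model. For $k\sim\rho n$ with $\rho>0$, they approach a droplet, a band, or the complement of a droplet. The droplet is the mean convex hull of a Richardson cluster stopped at an exponential time. It has a flat edge in every rational direction, so it is not a square, and it remains the stalest shape strictly beyond $k=n/4$. We also show that any set whose diameter tends to infinity and is $o(n^{1/3})$ is fresher than a single node by an amount asymptotically proportional to an anisotropic perimeter of its convex hull.

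## I. Introduction

In sensor fields and vehicle swarms, a decision is often made by a group of devices that pool what they know. The quality of the decision then depends on the freshest update held anywhere in the group. The version age of a set of nodes [1] measures this by counting how many versions the best-informed member lags behind the source.

Reference [1] gives a recursion for the average version age of every set. In a fully-connected network, this age depends only on the size of the set, and the same holds for arcs of a ring. Reference [2] points out that on a grid, a line, a square and an L shape of equal size have different ages. It obtains an $O(n^{1/3})$ bound for a single node by replacing the number of incoming edges of each set with the smallest possible number. This minimum is attained by the square spiral of [3] for sizes below $n/4$, by a band around the grid for sizes between $n/4$ and $3n/4$, and by the complement of a spiral for larger sizes. Reference [4] extends the method to other topologies. Reference [5] represents the age through first passage percolation and proves that a single node of a $d$-dimensional grid has age $\Theta(n^{1/(d+1)})$. Reference [6] uses this representation to rederive the recursions for sets. To our knowledge, no earlier work finds how the age of a set depends on its shape, or which shape is the worst.

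In this paper, we ask whether the sets with the fewest incoming edges are really the stalest ones. The answer involves a family of convex bodies $W_\rho$, $0\le\rho\le1$, where $W_0=B$ is the limit shape of first passage percolation. Our results are asymptotic in $n$.

- If the diameter of a set tends to infinity and is $o(n^{1/3})$, then its advantage over a single node is determined, to first order, by its convex hull (Theorem 1).
- If $k\to\infty$ and $k=o(n)$, the stalest sets of $k$ nodes approach dilates of $B$ (Theorems 2 and 3).
- If $k/n\to\rho>0$ and $n-k\to\infty$, they approach a dilate of $W_\rho$, a band, or the complement of a dilate of $W_\rho$, according to an explicit criterion (Theorem 3). Here $W_\rho$ is never a square, and the changes of shape do not occur at $n/4$ or $3n/4$.

Several of our tools are borrowed. The scaling limit in Lemma 4 is the classical Johnson–Mehl model [7]. Theorem 1 averages increments of passage times, in the spirit of [8], [9], and uses the principle that weak convergence to extreme points is strong convergence [10]. For large sets, we reduce the age to the mean size of a random sumset. Isoperimetry for sums with a fixed finite set is studied in [11], [12], and continuum limits of such discrete perimeters in [13]. These works use a fixed range of interaction, whereas our range is random and may grow with $n$. The competition between discs and bands on a torus is classical [14].

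## II. System Model and the Version Age of a Set

We use the model of [2]. The nodes form the torus $\mathcal N=\mathbb Z_m^2$ with $n=m^2$. The source creates versions at rate $\lambda_e$ and sends its version to each node at rate $\lambda/n$. Each node sends its version to each of its four neighbors at rate $\lambda/4$, and a receiver keeps the newer version. All of these are independent Poisson processes.

For a nonempty set $S$, connected or not, $v_S$ is the limiting mean of the smallest version age in $S$. Every age is proportional to $\lambda_e/\lambda$, so we set $\lambda_e=\lambda=1$. For $i\notin S$, let $\lambda_i(S)$ be one quarter of the number of neighbors of $i$ in $S$. By [1],

$$v_S=\frac{1+\sum_{i\notin S}\lambda_i(S)\,v_{S\cup\{i\}}}{|S|/n+\sum_{i\notin S}\lambda_i(S)}. \tag{1}$$

We write $v_1$ for the age of one node and $v_k^*=\max_{|S|=k}v_S$. A maximizer is called a *stalest set*. We identify $S$ with the union $\bar S$ of the unit squares centered at its nodes, inside $\mathbb T=\mathbb R^2/m\mathbb Z^2$. The symbol $|\cdot|$ denotes cardinality for sets of nodes and area for regions. Sets and their sizes may depend on $n$, and $C,c$ are positive constants that do not depend on $n$.

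Give the edges of $\mathcal N$, or of $\mathbb Z^2$, independent exponential weights of rate $1/4$. Let $T(x,y)$ be the least weight of a path from $x$ to $y$, and let $T(x,S)=\min_{y\in S}T(x,y)$. The Richardson cluster is $\xi_t=\{y\in\mathbb Z^2:T(0,y)\le t\}$.

The support function of a compact set $K$ is $h_K(\nu)=\max_{y\in K}\langle y,\nu\rangle$. For a centrally symmetric convex body $W$, the $W$-perimeter of a region $\Omega$ with outer normal $\nu$ is

$$P_W(\Omega)=\int_{\partial\Omega}h_W(\nu)\,ds.$$

For compact convex $K$, we have $P_W(K)=\int_{\partial W}h_K(\nu)\,ds$, where a segment is counted on both sides [15]. In particular, $P_W$ is continuous and monotone on convex sets. We use three published results.

- **Shape theorem** [16]. There is a norm $\mu$ with the symmetries of the square such that, almost surely on $\mathbb Z^2$, $T(0,x)/\mu(x)\to1$ as $|x|\to\infty$. Thus $\xi_t/t\to B=\{\mu\le1\}$ in Hausdorff distance.
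- **Brunn–Minkowski inequality** [15]. Nonempty compact planar sets satisfy $|K+K'|^{1/2}\ge|K|^{1/2}+|K'|^{1/2}$. If both have positive area, equality forces them to be convex and homothetic.
- **Wulff inequality** [17]. A planar set $\Omega$ of finite perimeter and finite positive area satisfies $P_W(\Omega)\ge2\sqrt{|W||\Omega|}$. If the ratio of the two sides is $1+\delta$, then some homothetic copy $W'$ of $W$ with area $|\Omega|$ satisfies $|\Omega\triangle W'|\le C\sqrt\delta\,|\Omega|$.

## III. The Stalest Sets in a Grid

A typical update spreads over about $n^{2/3}$ nodes before it is overtaken, and the analysis changes at this size. In Section III-A, we express $v_S$ through passage times and introduce the shapes $W_\rho$. Section III-B treats sets with $O(n^{2/3})$ nodes, and Section III-C treats larger sets.

### A. A Percolation Formula for $v_S$ and the Shapes $W_\rho$

Let $\zeta_z$, $z\in\mathcal N$, be independent exponential variables of mean $n$, independent of the weights. Define

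$$A(x)=\min_z\{\zeta_z+T(z,x)\}.$$

The first lemma is the representation of [5], [6] in the form that we need.

**Lemma 1.** *For every nonempty $S\subseteq\mathcal N$,*

$$v_S=\mathbb E\min_{x\in S}A(x)=\int_0^\infty\mathbb E\exp\Big(-\frac1n\sum_z\big(t-T(z,S)\big)_+\Big)dt. \tag{2}$$

**Proof:** Grow the set $\{z:T(z,S)\le t\}$ and stop it at time $\min_{x\in S}A(x)$. By memorylessness, a current set $S'$ absorbs node $i$ at rate $\lambda_i(S')$ and is stopped at rate $|S'|/n$. The mean stopping time therefore satisfies (1), which has a unique solution by downward induction on $|S|$. The second equality follows by conditioning on the weights. ∎

**Lemma 2.** *The following hold on both $\mathcal N$ and $\mathbb Z^2$.*

*(a) The probability that some self-avoiding path from $0$ with $r$ edges has weight at most $t$ is at most $e^{et-r}$.*

*(b) For $\ell\ge1$, the variable $M_\ell=\max_{|x|_\infty\le\ell}T(0,x)$ satisfies $\mathbb EM_\ell^2\le C\ell^2$.*

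**Proof:** There are at most $4^r$ paths, and each has weight at most $t$ with probability at most $(t/4)^r/r!$. Since $t^r/r!\le e^{et-r}$, this gives (a). A fixed path with at most $2\ell$ edges has weight above $s$ with probability at most $2^{2\ell}e^{-s/8}$. A union bound over $x$ gives (b). ∎

By this lemma, all geodesics between nodes of a box of side $O(n^{1/3})$ have $O(n^{1/3})$ edges with probability tending to one. Since $n^{1/3}=o(m)$, passage times in such a box can be coupled to agree on $\mathcal N$ and $\mathbb Z^2$ with probability tending to one.

For $0<\rho\le1$, let $\tau$ be an independent exponential time of rate $\rho$. Let $\Gamma$ be the largest number of edges of a self-avoiding path from $0$ in $\mathbb Z^2$ with weight at most $\tau$. Lemma 2(a) with $t=r/6$ gives

$$\mathbb P(\Gamma\ge r)\le2e^{-\rho r/6},\qquad \mathbb E\Gamma^2\le C/\rho^2. \tag{3}$$

We define the convex set $W_\rho$ by its support function,

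$$h_{W_\rho}(\nu)=\rho\,\mathbb E\,h_{\xi_\tau}(\nu).$$

Thus, $W_\rho$ is $\rho$ times the mean convex hull of $\xi_\tau$. We also set

$$W_0=B,\qquad a_\rho=h_{W_\rho}(e_1),\qquad \kappa(\rho)=a_\rho^2/|W_\rho|.$$

**Lemma 3.** *The sets $W_\rho$ are convex bodies with the symmetries of the square. They depend continuously on $\rho\in[0,1]$, and $\frac14\le\kappa(\rho)\le\frac12$. For $\rho>0$, the boundary of $W_\rho$ contains a segment normal to each rational direction, and $\frac14<\kappa(\rho)<\frac12$.*

**Proof:** The symmetries are inherited from the lattice, and clearly $a_\rho>0$. Put $f(t)=\mathbb Eh_{\xi_t}(\nu)$, so that $h_{W_\rho}(\nu)=\rho^2\int_0^\infty e^{-\rho t}f(t)\,dt$. Lemma 2(a) and the shape theorem give $f(t)\le C(1+t)$ and $f(t)/t\to h_B(\nu)$. Continuity, including at $\rho=0$, follows by dominated convergence.

For a unit vector $\nu$, the face of a convex set with normal $\nu$ has length

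$$\lim_{t\downarrow0}\frac{h(\nu+t\nu^\perp)+h(\nu-t\nu^\perp)-2h(\nu)}{t}.$$

By Fatou's lemma, the face of $W_\rho$ is at least $\rho$ times as long as the mean face of $\operatorname{conv}\xi_\tau$. If $\nu$ has rational slope, some straight or L-shaped lattice path from $0$ has a convex hull with a nontrivial face of normal $\nu$. The cluster $\xi_\tau$ equals this path with positive probability, so the face of $W_\rho$ has positive length.

Finally, by symmetry and convexity, $W_\rho$ lies between the diamond $\{|x|_1\le a_\rho\}$ and the square $\{|x|_\infty\le a_\rho\}$. These have areas $2a_\rho^2$ and $4a_\rho^2$. For $\rho>0$, the body $W_\rho$ has faces normal to both $(1,0)$ and $(1,1)$, so it equals neither. ∎

### B. Sets with $O(n^{2/3})$ Nodes

Let $L=n^{1/3}$. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^2\times[0,\infty)$, and define

$$\alpha(x)=\min_{(z,s)\in\Pi}\{s+\mu(x-z)\}.$$

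**Lemma 4.** *Fix $q$, and let $x_1,\dots,x_q$ be nodes whose mutual distances are $\omega(L)$. The fields $x\mapsto A(x_i+\lfloor Lx\rfloor)/L$ converge jointly in law, uniformly on compact sets, to independent copies of $\alpha$. If $S=\bigcup_i(x_i+S_i)$, and $S_i/L$ converges in Hausdorff distance to a nonempty compact set $K_i$ for each $i$, then*

$$\frac{v_S}{L}\to\int_0^\infty\exp\Big(-\int_0^t\sum_{i=1}^q|K_i+sB|\,ds\Big)dt. \tag{4}$$

**Proof:** Fix $H\ge1$. On the window $|x|_\infty\le HL$, we have

$$A(x)\le\min_{|z|_\infty\le L}\zeta_z+2M_{HL}.$$

The right side has second moment $O(L^2)$. Hence, outside an event of small probability, $A\le H'L$ on the window for a large constant $H'$. By Lemma 2(a), with probability tending to one, every self-avoiding path from the window with weight at most $H'L$ has fewer than $3H'L$ edges. The field on the window is then determined by a box of side $O(L)$, and only nodes with $\zeta_z\le H'L$ contribute.

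The points $(z/L,\zeta_z/L)$ converge to $\Pi$, since $n=L^3$. The number of contributing nodes is tight, and they are independent of the weights. Applying the shape theorem at each of them gives $T(z,x)=\mu(x-z)+o(L)$ in probability, uniformly on the window. This proves convergence. The boxes around different $x_i$ are disjoint, which gives independence.

Finally, $\mathbb P(\min_K\alpha>t)=\exp(-\int_0^t|K+sB|\,ds)$. Together with (2) and the second moment bound, this gives (4). ∎

Lemma 4 cannot distinguish a set of diameter $o(L)$ from a single node. The next theorem resolves this difference at every diverging scale, however small. Its proof shows that the age field is nearly linear around a typical node.

**Theorem 1.** *Suppose that the diameter $\ell$ of $S$ satisfies $\ell\to\infty$ and $\ell=o(n^{1/3})$. Then*

$$v_1-v_S=(1+o(1))\,\frac{P_B(\operatorname{conv}S)}{2|B|}. \tag{5}$$

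**Proof:** We may assume that $0\in S$. Since $P_B(\operatorname{conv}S)\ge c\ell$, it suffices to prove (5) with an additive error $o(\ell)$.

First, we replace $A$ by a Lipschitz function. Let $Q=[-2,2]^2$ and $\Lambda=\mathbb Z^2\cap LQ$. For $\varepsilon>0$, define

$$g(x)=\min_{y\in\Lambda}\{A(y)+(1+\varepsilon)\mu(x-y)\},\qquad x\in\mathbb R^2.$$

This function is $(1+\varepsilon)$-Lipschitz for $\mu$. Since $A(x)\le A(y)+T(x,y)$, every $x\in\Lambda$ satisfies

$$0\le A(x)-g(x)\le\max_{y\in\Lambda}\{T(x,y)-(1+\varepsilon)\mu(x-y)\}.$$

On $\mathbb Z^2$, the supremum of the last expression over all $y$ is almost surely finite by the shape theorem, and its law does not depend on $x$. As $\ell\to\infty$, we can let $\varepsilon\to0$ so slowly that

$$\max_{x\in\Lambda}\mathbb P\big(A(x)-g(x)>\varepsilon\ell\big)\to0. \tag{6}$$

Next, we show that the gradients of $g_n(x)=g(Lx)/L$ converge. By Lemma 4 and Skorokhod's representation, we may assume that $A(\lfloor L\,\cdot\rfloor)/L\to\alpha$ locally uniformly, almost surely. Since $\alpha$ is $1$-Lipschitz for $\mu$, we get $g_n\to\alpha$ uniformly on $Q$. The gradients are bounded, so $\nabla g_n\to\nabla\alpha$ weakly on $Q$.

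For almost every $x$, the minimizing point $(z,s)$ in $\alpha(x)$ is unique, and the convex function $\mu$ is differentiable at $x-z$. Put $e(x)=(x-z)/\mu(x-z)$. Then $\nabla\alpha(x)=\nabla\mu(e(x))$ and $\langle\nabla\alpha,e\rangle=1$. Weak convergence gives

$$\int_Q\big(1+\varepsilon-\langle\nabla g_n,e\rangle\big)\,dx\to0.$$

The integrand is nonnegative by the Lipschitz bound. Thus, every subsequence has a further subsequence along which $\langle\nabla g_n,e\rangle\to1$ almost everywhere. At such an $x$, any limit point $w$ of $\nabla g_n(x)$ satisfies $\langle w,\cdot\rangle\le\mu(\cdot)$ and $\langle w,e(x)\rangle=\mu(e(x))$. So $w$ is a subgradient of $\mu$ at $e(x)$, and hence $w=\nabla\mu(e(x))$. We conclude that

$$\nabla g_n\to\nabla\alpha\quad\text{in }L^1(Q),\text{ almost surely.} \tag{7}$$

Now, we pass to the scale $\ell$. Put $\delta=\ell/L\to0$. For fixed $y$, (7) and the continuity of translations in $L^1$ give

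$$\int_{[0,1]^2}\Big|\frac{g_n(x+\delta y)-g_n(x)}{\delta}-\langle\nabla\alpha(x),y\rangle\Big|\,dx\to0.$$

Let $X$ be uniform on $[0,1]^2$ and independent of everything else. Put $x_0=\lfloor LX\rfloor$ and $G=\nabla\alpha(X)$. Since $g$ is Lipschitz, the last display implies

$$\sup_{|y|\le\ell}|g(x_0+y)-g(x_0)-\langle G,y\rangle|=o(\ell)\quad\text{in probability.}$$

We have $A\ge g$ on $x_0+S$. For fixed $\eta>0$, the set $S$ contains an $\eta\ell$-net of bounded size that includes $0$. On the translate of this net by $x_0$, (6) gives $A=g+o(\ell)$ in probability. Letting $\eta\to0$, we obtain

$$A(x_0)-\min_{y\in S}A(x_0+y)=h_S(-G)+o(\ell)\quad\text{in probability.}$$

The left side is nonnegative and stochastically dominated by $M_\ell$. By Lemma 2(b), we may take expectations, which gives

$$v_1-v_S=\mathbb Eh_S(-G)+o(\ell).$$

It remains to find the law of $G$. By stationarity, $-G$ has the law of $\nabla\mu(Z)$, where $Z$ is the position of the point that attains $\alpha(0)$. Write $z=re$ with $e\in\partial B$, and let $\nu$ be the outer normal at $e$. In these coordinates, area is $r\,dr$ times the measure with density $h_B(\nu)$ with respect to arc length on $\partial B$. The choice of the minimizing point does not involve $e$, so $Z/\mu(Z)$ has density $h_B(\nu)/(2|B|)$ on $\partial B$. Since $\nabla\mu(e)=\nu/h_B(\nu)$,

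$$\mathbb Eh_S(-G)=\frac1{2|B|}\int_{\partial B}h_S(\nu)\,ds=\frac{P_B(\operatorname{conv}S)}{2|B|}.\qquad∎$$

**Theorem 2.** *Suppose that $k\to\infty$ and $k=O(n^{2/3})$, and put $r=\sqrt{k/|B|}$. Every stalest set of $k$ nodes is within Hausdorff distance $o(r)$ of a translate of $rB$. If $k=o(n^{2/3})$, then*

$$v_k^*=v_1-(1+o(1))\sqrt{k/|B|}.$$

*If $k/n^{2/3}\to\gamma>0$, then*

$$v_k^*=(1+o(1))\,n^{1/3}\int_0^\infty\exp\Big(-\gamma t-\sqrt{\gamma|B|}\,t^2-\tfrac13|B|t^3\Big)dt. \tag{8}$$

**Proof:** We may pass to subsequences throughout, so assume that $k/L^2\to\gamma\ge0$. Let $S$ be a stalest set. Let $S^\circ$ consist of the $k$ nodes closest to $0$ in the norm $\mu$, so that $S^\circ/r\to B$.

First, let $\gamma=0$. Theorem 1 gives $v_1-v_{S^\circ}\sim r$, so $v_1-v_S\le(1+o(1))r$. Suppose that $S$ contains nodes $x,y$ at distance $\ell=\omega(r)$. If $\ell=o(L)$, Theorem 1 gives $v_1-v_{\{x,y\}}\ge c\ell$. If $\ell/L$ has a positive or infinite limit, (4) gives $v_1-v_{\{x,y\}}\ge cL$. Since $v_S\le v_{\{x,y\}}$, both cases are impossible.

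Hence, $S$ has diameter $O(r)$. After a translation, $S/r$ converges to a compact set $K$, and counting nodes gives $|K|\ge|B|$. Theorem 1 and the Wulff inequality give

$$2|B|\ge P_B(\operatorname{conv}K)\ge2\sqrt{|B|\,|\operatorname{conv}K|}\ge2|B|.$$

Thus, $\operatorname{conv}K$ is a translate of $B$. The closed set $K$ has the same area as its convex hull, so it equals that hull. This proves both claims for $\gamma=0$.

Next, let $\gamma>0$. By (4), $v_{S^\circ}$ equals the right side of (8). Suppose that $S$ contains $N$ nodes at mutual distances at least $L$, and fix $\varepsilon<1/2$. The discs of radius $\varepsilon L$ around these nodes contain at least $cN\varepsilon^2L^2$ nodes. Using the one with the smallest $\zeta_z$ in (2) gives

$$\frac{v_S}{L}\le\frac{C}{N\varepsilon^2}+C\varepsilon.$$

Since $v_S\ge v_{S^\circ}\ge cL$, the number $N$ is bounded. So $S$ is covered by a bounded number of discs of radius $L$. Along a subsequence, it splits as in Lemma 4, with $\sum_i|K_i|\ge\gamma$. The Brunn–Minkowski inequality gives

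$$\sum_{i=1}^q|K_i+sB|\ge\big(\sqrt\gamma+s\sqrt{|B|}\big)^2+(q-1)s^2|B|.$$

By (4) and $v_S\ge v_{S^\circ}$, the left side must equal $(\sqrt\gamma+s\sqrt{|B|})^2$ for almost every $s$. This forces $q=1$ and $|K_1|=\gamma$, and makes $K_1$ homothetic to $B$. ∎

### C. Sets with $\omega(n^{2/3})$ Nodes

Throughout this subsection, $|S|=k$, and we assume that

$$p=\frac kn\to\rho\in[0,1],\qquad \frac{k}{n^{2/3}}\to\infty,\qquad j=\min\{k,n-k\}\to\infty. \tag{9}$$

These assumptions imply $p^3n\to\infty$ and $p\sqrt j\to\infty$. From now on, $\tau$ has rate $p$, and (3) is used with $p$ in place of $\rho$.

Without gossip, $S$ would have age $1/p$. We normalize its gain from gossip, and define the proposed minimum of this gain, by

$$\Delta(S)=np^3\Big(\frac1p-v_S\Big),\qquad I=2\min\Big\{\sqrt{|W_\rho|\,j},\ a_\rho m\Big\}.$$

The stalest sets are the minimizers of $\Delta$, and $I$ has order $\sqrt j$. By (2),

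$$\frac1p-v_S=\int_0^\infty e^{-pt}\,\mathbb E\big[1-e^{-Y_t}\big]dt,\qquad Y_t=\frac1n\sum_{x\notin S}\big(t-T(x,S)\big)_+. \tag{10}$$

For a random finite set $F\subset\mathbb Z^2$ that contains $0$, define

$$J_F(S)=p\,\mathbb E\,\big|\{x\notin S:(x+F)\cap S\ne\emptyset\}\big|.$$

We first construct a set with a small gain.

**Lemma 5.** *Under (9), some set of $k$ nodes satisfies $\Delta(S)\le(1+o(1))I$.*

**Proof:** We have $1-e^{-Y}\le Y$ and $\int_0^\infty e^{-pt}(t-\theta)_+dt=e^{-p\theta}/p^2$. So (10) gives

$$\Delta(S)\le p\sum_{x\notin S}\mathbb P\big(T(x,S)\le\tau\big).$$

The clusters at time $\tau$ on $\mathcal N$ and $\mathbb Z^2$ can be coupled to agree unless $\Gamma\ge\lfloor m/3\rfloor$. By (3) and $pm\ge n^{1/6}$, this event has probability $o(1/n)$. Hence, $\Delta(S)\le J_F(S)+o(1)$ with $F=\xi_\tau$.

Let $\Omega\subset\mathbb T$ be bounded by $N$ segments. Suppose that $x\notin\Omega$ and $x+y\in\Omega$ for some $y\in F$. Then the segment from $x$ to $x+y$ enters $\Omega$ through a side $\sigma$ with inner normal $\nu$. So $x$ lies in a rectangle along $\sigma$ whose sides are $\operatorname{length}(\sigma)+2\Gamma$ and $h_F(\nu)$. Summing over $\sigma$ and using (3),

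$$p\,\mathbb E\,\big|\{x\in\mathbb T\setminus\Omega:(x+F)\cap\Omega\ne\emptyset\}\big|\le P_{W_p}(\Omega)+CN/p.$$

The left side is the average of $J_F(S_z)$ over $z\in[0,1)^2$, where $S_z=\{x\in\mathcal N:x+z\in\Omega\}$. Therefore, some $z$ satisfies $J_F(S_z)\le P_{W_p}(\Omega)+CN/p$.

Fix $\varepsilon>0$, and choose $\Omega$ with area $k+C_0\sqrt j$ as follows.

- If $a_\rho m<\sqrt{|W_\rho|j}$, take a horizontal band.
- Otherwise, take a dilate of a fixed polygon close to $W_\rho$ when $k\le n/2$, and the complement of such a dilate when $k>n/2$.

The dilate fits in $\mathbb T$. This is clear for $\rho=0$. For $\rho>0$, the copy of $W_\rho$ with area $j$ has half-width at most $\kappa(\rho)m$, and $\kappa(\rho)<1/2$. In every case, $N$ is bounded, and Lemma 3 gives $P_{W_p}(\Omega)\le(1+\varepsilon)I$ for a close enough polygon and large $n$.

For a large constant $C_0$, we have $0\le|S_z|-k\le2C_0\sqrt j$. Remove the excess as a set $U\subset S_z$ obtained by filling a square of side $O(j^{1/4})$ row by row. This increases $J_F$ by at most

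$$p\,\mathbb E\,|\{x\in U:x+F\not\subseteq U\}|\le Cp\,j^{1/4}\,\mathbb E\Gamma=O(j^{1/4}).$$

Both this term and $CN/p$ are $o(\sqrt j)$. Letting $\varepsilon\to0$ completes the proof. ∎

For the converse, we show that the bound $1-e^{-Y}\le Y$ loses almost nothing on any set with a small gain. Fix $H\ge16$ and put $R=H/p$. Let $F_H$ be the set of endpoints of paths from $0$ in $\mathbb Z^2$ with at most $R$ edges and weight at most $\min\{\tau,R\}$.

**Lemma 6.** *Under (9), if $\Delta(S)=O(\sqrt j)$, then $J_{F_H}(S)\le(1+o(1))\Delta(S)$ for each fixed $H$.*

**Proof:** For $x\notin S$, let $\theta_x$ be the least weight of a path from $x$ to $S$ with at most $R$ edges and weight at most $R$. Put $\theta_x=\infty$ if there is no such path. Since $R=o(m)$,

$$J_{F_H}(S)=p\sum_{x\notin S}\mathbb Ee^{-p\theta_x}.$$

Let $Y_t'=\frac1n\sum_{x\notin S}(t-\theta_x)_+\le Y_t$, and put $y_t=\mathbb EY_t'$. Each term $(t-\theta_x)_+$ is at most $t$ and is independent of all but $CR^2$ of the others. Hence, $\mathbb E(Y_t')^2\le y_t(y_t+\eta_t)$, where $\eta_t=CR^2t/n$. Using $1-e^{-Y}\ge Y/(1+Y)$ and the Cauchy–Schwarz inequality,

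$$\mathbb E\big[1-e^{-Y_t}\big]\ge\frac{y_t^2}{y_t+\mathbb E(Y_t')^2}\ge\frac{y_t}{1+y_t+\eta_t}. \tag{11}$$

Fix $H'>H$. For $t\le(H'+1)/p$, we have $\eta_t=O(1/(p^3n))=o(1)$. Since $j\le pn$, we also have

$$p\Big(\frac1p-v_S\Big)=\frac{\Delta(S)}{np^2}=O\big((p^3n)^{-1/2}\big)=o(1).$$

Insert (11) into (10) and integrate only over $[H'/p,(H'+1)/p]$. Since $y_t$ is nondecreasing, this shows that $y_{H'/p}\to0$. Integrating instead over $[0,H'/p]$ now gives

$$\frac1p-v_S\ge(1-o(1))\int_0^{H'/p}e^{-pt}y_t\,dt\ge\frac{1-o(1)}{np^2}\sum_{x\notin S}\mathbb Ee^{-p\theta_x}\int_0^{H'-H}ue^{-u}\,du.$$

The last step uses the fact that every finite $\theta_x$ is at most $H/p$. Multiplying by $np^3$ and letting $H'\to\infty$ proves the lemma. ∎

Next, we convert the gain into a perimeter.

**Lemma 7.** *Under (9), if $\Delta(S)=O(\sqrt j)$, then there is a region $\Omega\subset\mathbb T$ with smooth boundary such that*

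$$|\Omega\triangle\bar S|=o(j),\qquad P_{W_\rho}(\Omega)\le\Delta(S)+o(\sqrt j).$$

**Proof:** For a bounded function $f$ on $\mathbb T$, define

$$\mathcal J_H(f)=p\,\mathbb E\int_{\mathbb T}\Big(\max_{y\in F_H}f(x+y)-f(x)\Big)dx.$$

Let $u$ be the indicator of $\bar S$, so that $\mathcal J_H(u)=J_{F_H}(S)$.

First, we bound $D(y)=\int_{\mathbb T}|u(x+y)-u(x)|\,dx$. For $y\in\mathbb Z^2$, we have $\mathcal J_H(u)\ge\frac p2\,\mathbb P(y\in F_H)D(y)$. If $|y|_1\le2/p$, a fixed shortest path to $y$ has mean weight at most $8/p$. Markov's inequality then gives $\mathbb P(y\in F_{16})\ge\frac12e^{-16}$. By Lemma 6, $D(y)\le C\sqrt j/p$ for these $y$. The function $D$ is subadditive, and $D(se_i)=|s|D(e_i)$ for $|s|\le1$. Therefore,

$$D(y)\le C\sqrt j\,(|y|+1/p)\qquad\text{for all }y\in\mathbb R^2. \tag{12}$$

Choose $b$ with $pb\to\infty$ and $b=o(\sqrt j)$. Let $\phi$ be a smooth probability density supported in the unit disc, and let $u_b$ be the convolution of $u$ with $b^{-2}\phi(\cdot/b)$. Put

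$$\psi(x)=b^{-2}\int_{|w|\le2b}|u(x+w)-u(x)|\,dw.$$

By (12), $\int_{\mathbb T}\psi\le Cb\sqrt j$. Subtracting the constant $u(x)$ inside the convolution gives

$$|u_b(x)-u(x)|\le C\psi(x),\qquad|\nabla u_b(x)|\le\frac{C\psi(x)}b,\qquad\sup_{|z|\le b}|\nabla^2u_b(x+z)|\le\frac{C\psi(x)}{b^2}.$$

In particular, $\|u_b-u\|_1=o(j)$ and $\|\nabla u_b\|_1=O(\sqrt j)$. Note that $u_b$ does not depend on $H$.

Now, fix $H$. The functional $\mathcal J_H$ is convex and translation invariant, so $\mathcal J_H(u_b)\le\mathcal J_H(u)$. Since $R\le b$ for large $n$, Taylor's formula gives

$$\mathcal J_H(u_b)\ge\int_{\mathbb T}p\,\mathbb Eh_{F_H}(\nabla u_b)\,dx-\frac{CpR^2\sqrt j}{b}.$$

The last term is $o(\sqrt j)$, because $pR^2/b=H^2/(pb)$. Moreover, $F_H=\xi_\tau$ unless $\max\{\tau,\Gamma\}>H/p$. So (3) and the Cauchy–Schwarz inequality give

$$0\le h_{W_p}(\nu)-p\,\mathbb Eh_{F_H}(\nu)\le Ce^{-H/12}|\nu|.$$

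We combine these bounds with Lemma 6 and $W_p\to W_\rho$, and then let $H\to\infty$. This yields

$$\int_{\mathbb T}h_{W_\rho}(\nabla u_b)\,dx\le\Delta(S)+o(\sqrt j).$$

By the coarea formula, the left side equals $\int_0^1P_{W_\rho}(\{u_b>s\})\,ds$. By Sard's theorem, for $0<\delta<1/2$ there is a regular value $s\in(\delta,1-\delta)$ for which $\Omega=\{u_b>s\}$ has perimeter at most $(1-2\delta)^{-1}$ times this integral. Also, $|\Omega\triangle\bar S|\le\|u_b-u\|_1/\delta$. Letting $\delta\to0$ slowly completes the proof. ∎

We can now determine the stalest large sets.

**Theorem 3.** *Under (9),*

$$v_k^*=\frac nk-(2+o(1))\,\frac{n^2}{k^3}\,\min\Big\{\sqrt{|W_\rho|\,j},\ a_\rho\sqrt n\Big\}.$$

*If $S$ is a stalest set, then up to a symmetric difference of area $o(j)$, the region $\bar S$ is*

*(a) a homothetic copy of $W_\rho$, if $\rho<\kappa(\rho)$;*

*(b) a horizontal or vertical band around the torus, if $\min\{\rho,1-\rho\}>\kappa(\rho)$;*

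*(c) the complement of a homothetic copy of $W_\rho$, if $1-\rho<\kappa(\rho)$.*

*If $\min\{\rho,1-\rho\}=\kappa(\rho)$, then for each large $n$ either (b) holds, or the applicable one of (a) and (c) holds.*

**Proof:** Write $W=W_\rho$ and $a=a_\rho$. Let $S$ be a stalest set. Lemmas 5 and 7 give a region $\Omega$ with $|\Omega\triangle\bar S|=o(j)$ and

$$P_W(\Omega)-o(\sqrt j)\le\Delta(S)\le(1+o(1))I. \tag{13}$$

The boundary of $\Omega$ consists of finitely many disjoint smooth closed curves. Passing to subsequences, we consider two cases.

First, suppose that all the curves are contractible. Each bounds a disc $D_i$ that lifts to the plane, and any two of these discs are nested or disjoint. The complement of their union is connected and does not meet $\partial\Omega$. Hence, one of $\Omega$ and $\mathbb T\setminus\Omega$, which we call $\Omega'$, lies in their union. By the Wulff inequality,

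$$P_W(\Omega)\ge2\sqrt{|W|}\sum_i\sqrt{|D_i|}\ge2\sqrt{|W||\Omega'|}\ge(2-o(1))\sqrt{|W|j}\ge(1-o(1))I.$$

By (13), all of these are asymptotic equalities, and $\Delta(S)\sim I$. In particular, $\min\{\rho,1-\rho\}\le\kappa(\rho)$. Lemma 3 then shows that $\rho\ne1/2$, so $\Omega'$ is the smaller of the two regions.

If $D_1$ is the largest disc, then $|\Omega'|\le\sum_i|D_i|\le\sqrt{|D_1|}\sum_i\sqrt{|D_i|}$. It follows that $|D_1|\sim j$ and $|\Omega'\triangle D_1|=o(j)$. The disc $D_1$ attains asymptotic equality in the Wulff inequality, so it is within area $o(j)$ of a homothetic copy of $W$. This gives the shape in (a) if $\rho<1/2$, and the shape in (c) if $\rho>1/2$.

Second, suppose that some curve is not contractible. The homology classes of the oriented boundary curves sum to zero, so there are at least two such curves. On a curve with winding vector $(q_1,q_2)\ne0$, we have $\int\nu\,ds=\pm m(q_2,-q_1)$. By subadditivity of $h_W$, this curve contributes at least $m\,h_W(q_2,-q_1)\ge am$ to the perimeter. Hence, $P_W(\Omega)\ge2am\ge I$, and (13) again gives $\Delta(S)\sim I$.

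In this case, $\min\{\rho,1-\rho\}\ge\kappa(\rho)$, so $0<\rho<1$. Exactly two curves are non-contractible, and each contributes $(1+o(1))am$. The other curves have total length $o(m)$ and therefore enclose area $o(n)$.

By Lemma 3, $W$ has a horizontal face, so $h_W(\nu)\ge a|\nu_2|+c|\nu_1|$. A curve with $q_1\ne0$ has $\int|\nu_2|\,ds\ge m$, and hence $\int|\nu_1|\,ds=o(m)$. Such a curve has $q_2=0$ and stays within distance $o(m)$ of a horizontal line. The case $q_2\ne0$ is symmetric. The two curves have opposite classes, so their lines are parallel. Thus, $\Omega$ differs from a band by area $o(n)=o(j)$, which is the shape in (b).

In both cases, $\Delta(S)\sim I$, which is the stated formula for $v_k^*$. The first case requires $\min\{\rho,1-\rho\}\le\kappa(\rho)$, and the second requires the reverse inequality. This proves the classification. ∎

## IV. Discussion

**Remark 1.** A large spiral is asymptotically a square. By Lemma 3 and Theorem 3, it is not a stalest set for large $n$ when $k/n\to\rho\in(0,1)$. When $k\to\infty$ and $k=o(n)$, Theorems 2 and 3 give the same conclusion provided that $B$ is not an axis-parallel square. This follows from the strict convexity of $B$ established in the recent preprint [18], which we use nowhere else. For $k\to\infty$ with $k=o(n^{2/3})$, Theorem 1 shows that the spiral's advantage over a single node is asymptotically $2\sqrt{\kappa(0)}$ times that of the stalest set.

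**Remark 2.** Counting incoming edges amounts to replacing $W_\rho$ by a square, for which $\kappa=1/4$. This explains the thresholds $n/4$ and $3n/4$ in [2]. By Lemma 3, $\kappa$ is continuous and lies strictly between $1/4$ and $1/2$ for $\rho>0$. Hence, for some $\delta>0$, the stalest sets are droplets for all $\rho\le\frac14+\delta$, bands for $|\rho-\frac12|\le\delta$, and complements of droplets for all $\rho\ge\frac34-\delta$. We have not shown that each change of shape occurs at a single value of $\rho$.

**Remark 3.** Theorem 1 compares the three shapes mentioned in [2]. For lengths that tend to infinity and are $o(n^{1/3})$, the asymptotic advantage over a single node is as follows.

| Set | $v_1-v_S$ |
|---|---|
| Line of $\ell$ nodes | $a_0\ell/\lvert B\rvert$ |
| $\ell\times\ell$ square | $2a_0\ell/\lvert B\rvert$ |
| L shape with arms $\ell_1,\ell_2$ | $\big(a_0(\ell_1+\ell_2)+h_B(\ell_2,\ell_1)\big)/(2\lvert B\rvert)$ |

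To first order, the four corners of the square are as fresh as all of its $\ell^2$ nodes. Also, a connected set of $k$ nodes fits in a rectangle whose two side lengths sum to less than $k$. So the line is asymptotically the freshest connected set when $k\to\infty$ and $k=o(n^{1/3})$.

**Remark 4.** Theorems 2 and 3 also hold if the maximum is taken only over connected sets, as in [2]. Their proofs use only that $S$ is at least as stale as our comparison sets, and these can be chosen connected. For $S^\circ$, break ties by the $\ell^1$ norm. In Lemma 5, use a polygon with the symmetries of the square and remove $U$ from the interior of $S_z$.

## V. Conclusion

We studied how the version age of a set of nodes on a wrap-around grid depends on the shape of the set. For sets whose diameter diverges and is $o(n^{1/3})$, the advantage over a single node is asymptotically a perimeter of the convex hull. Whenever $k$ and $n-k$ both diverge, we found the stalest sets of $k$ nodes and their age asymptotically. They are droplets, bands or complements of droplets, and the droplet is determined by the Richardson growth cluster. Bounded $k$ or $n-k$, rates of convergence, and higher-dimensional grids are not covered by these results.
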